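# Computational Hardness of Linear Bandits with Shared Representation for Any Polynomial Number of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $M$ linear bandits in $\mathbb R^d$, each played for $T$ rounds, share a $k$-dimensional representation. On the unit ball, efficient algorithms reach regret $\widetilde O(k\sqrt T)$ per task once there are enough tasks. We show that for other action sets this benefit remains statistically available but becomes computationally intractable.

Let each task act on the unit ball of its own $s$-dimensional subspace. With unbounded computation, $\mathrm{poly}(d)$ tasks still give regret $\widetilde O(k\sqrt T)$ per task. Under subexponential hardness of learning parity with noise, every polynomial-time learner has worst-case regret $\Omega(s\sqrt T)$ per task, which is the rate of ignoring all other tasks. This holds with $k\le\log d$, with $s$ larger than every power of $\log d$, and for every polynomial number of tasks. Under exponential hardness of continuous learning with errors, $k$ may grow arbitrarily slowly, and constant rank requires time $d^{\Omega(k/\log^2k)}$.

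The separation extends to one action set common to all tasks and to improper multi-task regression. The proofs rest on a construction that plants a shared representation in arbitrary unrelated tasks without revealing anything about them to an efficient observer.

## 1 Introduction

This paper shows that a shared low-dimensional representation can be worth nothing to a learner that must run in polynomial time.

In the standard model, the parameters of $M$ tasks lie in an unknown $k$-dimensional subspace of $\mathbb R^d$. The appeal of the model is amortization. The subspace is paid for once, so with enough tasks each should be as easy as a $k$-dimensional problem.

Yang et al. (2022) quantified this for linear bandits on the unit ball. For diverse tasks, they gave a spectral algorithm with regret $\widetilde O(d\sqrt{kMT}+kM\sqrt T)$, matching the lower bound of Yang et al. (2021). They contrasted it with the algorithm of Hu et al. (2021), which handles general action sets but is not computationally efficient. Later efficient algorithms have also relied on well-conditioned action sets or random contexts.

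One might expect such assumptions to be removable. Each task can be solved efficiently on its own. The learner never has to output the subspace, so the hardness of rank minimization does not apply. A convex relaxation might waste data, but more tasks could make up for the waste. This leads to the question:

**Given enough tasks, can an efficient learner always benefit from a shared representation?**

Under cryptographic assumptions, the answer is no.

### 1.1 Main Contributions

- **Planting a representation.** Given arbitrary reward vectors for $M$ unrelated tasks, we construct features under which they share a low-rank representation, up to a negligible error. The features are computationally indistinguishable from features drawn independently of the tasks (Theorem 4.1).

- **No benefit for efficient learners.** When the action sets are fixed $s$-dimensional balls, solving the tasks independently is optimal among polynomial-time algorithms, up to logarithmic factors. This holds for every polynomial number of tasks, even with unit-norm and diverse parameters (Theorem 5.1). For constant $k$ we obtain the running-time lower bound $d^{\Omega(k/\log^2k)}$ (Theorem 5.2).

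- **The obstacle is computational.** An inefficient algorithm attains the known-representation rate on all these instances once $M$ is a sufficiently large polynomial (Theorem 5.3). The same separation holds for multi-task regression (Theorem 6.1).

The table gives the cost per task. The rank $k$ is at most logarithmic, and $s\ge d^{1/k}$.

| Problem | Unbounded time | Polynomial time |
|---|---|---|
| Bandits, task-specific $s$-dimensional balls | $\widetilde O(k\sqrt T)$ | $\widetilde\Theta(s\sqrt T)$ |
| Bandits, one common action set | $\widetilde O(k\sqrt T)$ | $\Omega(s\sqrt T)$ |
| Regression, designs of rank $s$ | $\widetilde O(k/T)$ | $\Theta(s/T)$ |

### 1.2 Organization

Section 2 reviews earlier work, and Section 3 gives the settings and assumptions. Section 4 presents the planting construction. Sections 5 and 6 apply it to bandits and regression, and Section 7 concludes. The appendix proves a single-task lower bound and the statistical upper bound.

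## 2 Related Work

**Representation learning.** Du et al. (2021) analyze a nonconvex empirical risk minimizer for multi-task regression. Efficient estimators are known under conditions on the covariate distribution (Tripuraneni et al., 2021; Ding et al., 2026). Theorem 6.1 shows that some such condition is necessary.

**Bandits.** Efficient multi-task algorithms exist for random contexts (Yang et al., 2021; Cella et al., 2023; Lin et al., 2024) and for a common ellipsoid (Yang et al., 2022; Qin et al., 2022). Duong et al. (2024) removed task diversity in the lifelong setting by running exponential weights over a net of subspaces, an idea we reuse in Theorem 5.3. Duong et al. (2026) then gave a polynomial-time algorithm, again for an ellipsoid, and named other action sets as a direction for future work.

**Computational lower bounds.** Hardt et al. (2014) prove hardness of matrix completion when the output must have small rank. Zhang et al. (2014) and Buhai et al. (2024) give computational gaps for proper and improper sparse regression, respectively. Our bounds place no restriction on the learner's hypotheses. The use of cryptography for this purpose goes back to Kearns and Valiant (1994).

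**Most related works.** We use the known fact that parity agrees with a polynomial of degree about $\sqrt n$ on most of the cube. Daniely (2016) used it to prove hardness of agnostically learning halfspaces. Alman and Williams (2017) used such polynomials to bound the probabilistic rank of the inner-product matrix. Diakonikolas et al. (2022) and Tiegel (2023) combined monomial features with lattice-based assumptions.

The hardness results just mentioned absorb the errors of the polynomial into label noise. That is not possible here, because every mean reward must be exactly linear. Our construction instead uses the task-specific weights to cancel those errors.

## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, $v(i)$ for an entry of a vector, and $A(i)$ for a column of a matrix. The norm $\|\cdot\|$ is Euclidean or spectral, and $\sigma_k$ is the $k$-th singular value. Logarithms are natural, and $\widetilde O$ hides factors polylogarithmic in $d,M,T$.

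We repeatedly compare two environments with unit Gaussian noise. Suppose their mean rewards differ by $\delta_1,\delta_2,\dots$ on successive pulls, and $\sum_i\delta_i^2\le K$ along every history. The chain rule for relative entropy and Pinsker's inequality bound the total variation distance between the transcripts:

$$\mathrm{TV}\le \sqrt K/2. \tag{1}$$

### 3.2 Settings

Task $m\in[M]$ has a known compact action set $\mathcal A_m$ in the unit ball of $\mathbb R^d$ and an unknown parameter with $\|\theta_m\|\le1$. Both are fixed in advance. The matrix $\Theta=[\theta_1,\dots,\theta_M]$ has rank at most $k$. Playing $a$ in task $m$ returns $\langle a,\theta_m\rangle$ plus independent $\mathcal N(0,1)$ noise. The regret is

$$\mathfrak R=\sum_{m=1}^M\sum_{t=1}^T\max_{a\in\mathcal A_m}\langle a-a_{t,m},\theta_m\rangle .$$

Tasks are played concurrently in the *multi-task* setting and one after another in the *lifelong* setting. All our bandit results hold in both.

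A *subspace instance of dimension $s$* has $\mathcal A_m=\{U_m^\top z:\|z\|\le1\}$, where $U_m\in\mathbb R^{s\times d}$ is given and has orthonormal rows. Running OFUL (Abbasi-Yadkori et al., 2011) separately on each task gives regret $\widetilde O(sM\sqrt T)$. This takes polynomial time, since the optimistic step on a ball is a trust-region problem.

Polynomial time means time $\mathrm{poly}(d,M,T)$. In our reductions, with security parameter $n$, all magnitudes and inverse tolerances are at most $2^{\mathrm{poly}(n)}$. Thus $\mathrm{poly}(n)$ bits of precision suffice, and we suppress rounding.

### 3.3 Hardness Assumptions

A distinguishing problem is *$\lambda$-hard* if, for all large $n$, no non-uniform algorithm using $2^{\lambda(n)}$ time and samples has advantage greater than $2^{-\lambda(n)}$. Each of our lower bounds needs only one of the following two assumptions.

**Assumption 3.1 (LPN).** Let the secret $\kappa\in\{0,1\}^n$ be uniform. A sample is $(b,\langle b,\kappa\rangle+e\bmod2)$, with $b$ uniform in $\{0,1\}^n$ and $e\sim\mathrm{Bernoulli}(\tau)$. For some constants $\tau\in(0,1/2)$ and $\beta\in(1/2,1)$, distinguishing such samples from uniform ones is $n^\beta$-hard.

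Assumptions of this type are used in cryptography (Yu and Zhang, 2016). The best known attack takes time $2^{O(n/\log n)}$ (Blum et al., 2003).

**Assumption 3.2 (CLWE).** Let the secret $u$ be uniform on the sphere of radius $\sqrt{8\pi n}$ in $\mathbb R^n$. A sample is $(x,\langle u,x\rangle+e\bmod2\pi)$, with $x\sim\mathcal N(0,I_n)$ and $e\sim\mathcal N(0,\nu^2)$. For some constants $\nu,c>0$, it is $cn$-hard to distinguish such samples from samples whose second component is independent and uniform.

Up to scaling, this is the problem of Bruna et al. (2021) with $\gamma=2\sqrt n$. They give a quantum reduction to it from polynomial-factor approximation of worst-case lattice problems, for which only exponential-time algorithms are known.

Both problems yield what we call a *source*. It has a secret $(u,\phi)$ with $\|u\|\le6\sqrt n$ and produces independent samples $(x,y)\in\mathbb R^n\times\{\pm1\}$. The vector $x$ is standard Gaussian or uniform on $\{\pm1\}^n$. For every secret,

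$$\mathbb E\big[y\cos(\langle u,x\rangle+\phi)\big]=\mu, \tag{2}$$

where $\mu$ is known and bounded below by a positive constant. In a *null sample*, $y$ is uniform and independent of $x$.

- For LPN, take $x=\mathbf 1-2b$ and $y=(-1)^{\text{label}}$. Then (2) holds with $u=\pi\kappa/2$, $\phi=-\pi\|\kappa\|_1/2$ and $\mu=1-2\tau$.
- For CLWE, draw $y$ with mean equal to the cosine of the second component. Then (2) holds with $\phi=0$ and $\mu=e^{-\nu^2/2}(1+e^{-16\pi n})/2$.

From now on, fix a source whose samples are $\lambda$-hard to distinguish from null samples. All asymptotics are as $n\to\infty$.

## 4 Main Results for Planting a Shared Representation

Fix a constant $a<1/2$ and integers $2\le L\le n^a$ and $3\le h\le n$. Define

$$p=\lceil n/L\rceil,\qquad D=\binom{n+p}{p},\qquad d=D^2,\qquad s=\big\lfloor e^{\,n/(126L)^2}\big\rfloor .$$

Since $2^p\le D\le(e(1+L))^p$, there is an absolute constant $C_1$ such that, for large $n$,

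$$s=n^{\omega(1)},\quad s^{100}\le2^p\le D,\quad \frac nL\le\log d\le C_1\frac{n\log L}{L},\quad \log d\le C_1L\log L\cdot\log s. \tag{3}$$

Call a quantity *feasible* if it is at most $2^{\lambda(n)/C_0}$. Here $C_0$ is an absolute constant large enough to absorb the polynomial overhead of our reductions.

**Features and decoders.** Index $\mathbb R^D$ by multi-indices $\alpha$ with $|\alpha|\le p$. Let $\Phi(x)=(x^\alpha/\sqrt{\alpha!})_\alpha$ if $\|x\|^2\le4n$, and let $\Phi(x)=0$ otherwise. The *decoder* of a secret $(u,\phi)$ is

$$\psi=\frac1\mu\Big(\cos^{(|\alpha|)}(\phi)\,\frac{u^\alpha}{\sqrt{\alpha!}}\Big)_\alpha ,$$

where $\cos^{(j)}$ is the $j$-th derivative of cosine.

To encode $v\in[-1,1]^s$, let $N=s^3$. For each $i\in[s]$, draw $N$ fresh samples $(x_{il},y_{il})$ and independent signs $\xi_{il}\in\{\pm1\}$ with mean $v(i)$. The matrix $\mathrm{Enc}(v)\in\mathbb R^{s\times D}$ has $i$-th row

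$$\frac1N\sum_{l=1}^N\xi_{il}\,y_{il}\,\Phi(x_{il})^\top .$$

> **Algorithm 1: Planting a Shared Representation**
>
> **Input:** arbitrary vectors $v_1,\dots,v_M\in[-1,1]^s$.
>
> **Initialize:** draw $h$ independent secrets with decoders $\psi_1,\dots,\psi_h$. Let $\Psi=\mathrm{diag}(\psi_1,\dots,\psi_h)\in\mathbb R^{hD\times h}$.
>
> For each task $m$, set the residual $\rho\gets v_m$ and the scale $\omega\gets1$. For each layer $j=1,\dots,h$:
>
> 1. **Encode.** Let $X_{m,j}\gets\mathrm{Enc}(\rho)$ under the $j$-th secret.
> 2. **Correct.** If $\|\rho-X_{m,j}\psi_j\|_\infty\le1/s$, set $w_m(j)\gets\omega$, then $\rho\gets s(\rho-X_{m,j}\psi_j)$ and $\omega\gets\omega/s$. Otherwise set $w_m(j)\gets0$.
>
> **Output:** features $X_m=[X_{m,1},\dots,X_{m,h}]$ and parameters $\vartheta_m=\Psi w_m$.

**Stage 1: Encode.** The matrix $\mathrm{Enc}(v)$ hides $v$, yet multiplying it by $\psi$ usually recovers $v$ approximately. Occasional failure is unavoidable, because a linear decoder that always worked could be learned by regression.

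**Stage 2: Correct.** The weights $w_m$ are hidden from the learner, so they may depend on which layers fail. A failed layer gets weight zero. A successful layer leaves a small residual, which is rescaled and encoded under the next secret. The expected error therefore decreases geometrically in the rank.

**Theorem 4.1.** *Suppose $d$ and $M$ are feasible and $n$ is large. For every input, Algorithm 1 has the following properties.*

1. *The matrix $\Psi$ has nonzero orthogonal columns, $\|X_m\|\le d$, and $\|\vartheta_m\|\le d^2$.*
2. *For every $m$, $\ \mathbb E\|X_m\vartheta_m-v_m\|_\infty\le(2/s)^h$.*
3. *There is a distribution $\mathcal Q$, not depending on the input, such that no algorithm with feasible running time distinguishes $(X_1,\dots,X_M)$ from $\mathcal Q^{\otimes M}$ with advantage greater than $h2^{-\lambda(n)}=o(1)$. This holds even if the algorithm knows $v_1,\dots,v_M$.*

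*Proof.* We use Lemma 4.2 below.

For the first claim, $\|X_m\|\le\sqrt{sh}\,D^{3/2}\le d$. The nonzero weights are $1,1/s,1/s^2,\dots$, so $\|\vartheta_m\|\le2D^{7/2}\le d^2$. The columns of $\Psi$ are nonzero and have disjoint supports.

For the second claim, induction shows that after layer $j$,

$$v_m=\sum_{i\le j}w_m(i)X_{m,i}\psi_i+\omega\rho,\qquad \|\rho\|_\infty\le1 .$$

Condition on the secrets and on the earlier layers. The next layer fails with probability at most $1/s$, and otherwise it divides $\omega$ by $s$. It therefore multiplies $\omega$ by at most $2/s$ in conditional expectation. The final error is at most the final value of $\omega$, which proves the claim.

For the third claim, suppose $\mathrm{Enc}(v)$ is run on null samples. The products $\xi_{il}y_{il}$ are then uniform signs, independent of each other and of all $x_{il}$. The output thus has a law $\mathcal Q_0$ that does not depend on $v$. Let $\mathcal Q$ consist of $h$ independent blocks from $\mathcal Q_0$.

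Define hybrid $j$ by running the first $j$ layers of Algorithm 1 for every task and drawing all later blocks from $\mathcal Q_0$. Hybrid $h$ is the real distribution, and hybrid $0$ is $\mathcal Q^{\otimes M}$.

Given challenge samples, a reduction draws the first $j-1$ secrets itself and runs those layers. This gives it the residual of every task. It encodes these residuals using the challenge samples and fills the later blocks from $\mathcal Q_0$. It never needs the $j$-th secret.

Real challenge samples produce hybrid $j$, and null samples produce hybrid $j-1$. The reduction takes time $\mathrm{poly}(d,M)$, so the advantage between adjacent hybrids is at most $2^{-\lambda(n)}$. Summing over $j$ finishes the proof. ∎

**Lemma 4.2.** *For large $n$ and every secret, $\|\Phi(x)\|^2\le D^3$ for all $x$, and $0<\|\psi\|^2\le D^7$. Moreover, for every $v\in[-1,1]^s$,*

$$\Pr\big[\|\mathrm{Enc}(v)\psi-v\|_\infty>1/s\big]\le1/s .$$

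*Proof.* The multinomial theorem gives

$$\sum_{|\alpha|=j}\frac{x^\alpha u^\alpha}{\alpha!}=\frac{\langle x,u\rangle^j}{j!}. \tag{4}$$

Also, $\sum_{j\le p}n^j/j!\le\sum_{j\le p}\binom{n+j-1}{j}=D$. Using $2^p\le D$, we obtain

$$\|\Phi(x)\|^2\le4^pD\le D^3,\qquad \|\psi\|^2\le\mu^{-2}36^pD\le D^7 .$$

Call $x$ *typical* if $\|x\|^2\le4n$ and $|\langle u,x\rangle|\le n/(6L)$. The inner product is sub-Gaussian with variance proxy $36n$. Together with a chi-square tail bound, this shows that $x$ is atypical with probability at most

$$e^{-n/2}+2e^{-n/(2592L^2)}\le3s^{-6}.$$

Hence all $s^4$ samples used by $\mathrm{Enc}$ are typical, except with probability $3s^{-2}$.

For typical $x$, identity (4) shows that $\mu\langle\Phi(x),\psi\rangle$ is the degree-$p$ Taylor polynomial of $g\mapsto\cos(g+\phi)$, evaluated at $g=\langle u,x\rangle$. Since $|g|\le p/6$,

$$\Big|\langle\Phi(x),\psi\rangle-\frac{\cos(\langle u,x\rangle+\phi)}\mu\Big|\le\frac{(p/6)^{p+1}}{\mu\,(p+1)!}\le\frac{2^{-p}}\mu\le\frac1{2s}.$$

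Without conditioning on typicality, the variables $\xi_{il}y_{il}\cos(\langle u,x_{il}\rangle+\phi)/\mu$ are independent and lie in $[-1/\mu,1/\mu]$. By (2), they have mean $v(i)$. By Hoeffding's inequality, their average over $l$ is within $1/(2s)$ of $v(i)$, except with probability $2e^{-s\mu^2/8}$.

The total failure probability is at most $3s^{-2}+2se^{-s\mu^2/8}\le1/s$. Taking $v=\mathbf 1$ also shows that $\psi\ne0$. ∎

## 5 Main Results for Linear Bandits with Shared Representation

Our main theorem says that no polynomial number of tasks lets an efficient learner improve on independent play by more than logarithmic factors.

**Theorem 5.1.** *Under Assumption 3.1, let $k_0(d)=(\log d)^\eta$ for any $\eta\in(1/\beta-1,1)$. Alternatively, under Assumption 3.2, let $k_0$ be any function tending to infinity. There is a sequence of triples $(d,k,s)$ with*

$$d\to\infty,\qquad k\le k_0(d),\qquad s\ge d^{1/k},\qquad s=(k\log d)^{\omega(1)},$$

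*for which the following holds. Fix any polynomial-time learner and any integers $A\ge1$ and $A'\ge7$, and set $M=d^A$ and $T=d^{A'}$. For all large $d$ in the sequence:*

**(a)** *There is a subspace instance of dimension $s$ and rank $k$, with $\|\theta_m\|=1$ and $\sigma_k(\Theta)\ge\frac12\sqrt{M/k}$, on which*

$$\mathbb E\,\mathfrak R\ge\frac{sM\sqrt T}{40}.$$

**(b)** *If $A'\ge6A+14$, the same lower bound holds on an instance of rank at most $k$, with $\|\theta_m\|=1$, in which all tasks have the same action set. This set is an explicitly given union of $M$ balls of dimension $s$.*

For constant rank, we obtain a polynomial gap in regret and an explicit lower bound on the exponent of the running time.

**Theorem 5.2.** *Under Assumption 3.2, for every integer $A\ge7$ there is $c_A>0$ such that the following holds for every sufficiently large even constant $k$. Let $M=T=d^A$. For every learner running in time $d^{\,c_Ak/\log^2k}$, the conclusion of Theorem 5.1(a) holds for infinitely many $d$, with $s\ge d^{1/k}$.*

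Without a limit on computation, the representation can be fully exploited. The next theorem is proved in the appendix, with no attempt to optimize its second term.

**Theorem 5.3.** *For $d\ge2$ and $T\ge d^4$, there is a learner that, on every instance of rank at most $k$, satisfies*

$$\mathbb E\,\mathfrak R\le\widetilde O\big(kM\sqrt T+d^7M^{3/4}\sqrt T\big).$$

For $M\ge d^{28}$ this is $\widetilde O(kM\sqrt T)$. In contrast, Theorem 5.1(a) rules out every polynomial-time guarantee of the form

$$\mathrm{poly}\big(k,\log(dMT)\big)\,M\sqrt T+\mathrm{poly}(d)\,M+\mathrm{poly}(d,T)\,M^{1-\delta},\qquad\delta>0 .$$

To see this, first choose $A'$ large enough to make the second term negligible. Then choose $A$ large enough to do the same for the third.

### 5.1 Proof of Theorems 5.1 and 5.2

Both theorems follow by choosing parameters in Lemma 5.4, which we state after their proofs.

*Proof of Theorem 5.1.* Under LPN, choose $a$ with $1-\beta<a<\eta/(1+\eta)$ and set $L=\lfloor n^a\rfloor$. The conditions on $\eta$ ensure that such an $a$ exists and that $a<1/2$. Under CLWE, let $L\to\infty$ slowly. In both cases, set $h=\lceil L\log^2L\rceil$ and $k=2h$.

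By (3), $\log d=o(\lambda(n))$, so every polynomial in $d$ is feasible. Also,

$$s^{h/2}\ge d^{(\log L)/(2C_1)}=d^{\omega(1)}.$$

This gives $M\le s^{h/2}$ and $s\ge d^{1/k}$. Since $k$ and $\log d$ are $O(n)$, we have $s=(k\log d)^{\omega(1)}$.

It remains to bound the rank. Under LPN, $k=O(n^a\log^2n)$, which is eventually below $n^{(1-a)\eta}\le(\log d)^\eta$. Under CLWE, $d\ge e^{\sqrt n}$ for every permitted $L$, so sufficiently slow growth of $L$ gives $k\le k_0(d)$. Now apply Lemma 5.4. ∎

*Proof of Theorem 5.2.* Set $h=k/2$ and $L=\lfloor k/(4C_1A\log k)\rfloor$. By (3), $s^{h/2}\ge d^A$ and $n\ge L\log d/(C_1\log L)$. Since $\lambda(n)=\Omega(n)$, the quantity $d^{\,c_Ak/\log^2k}$ is feasible for a suitable $c_A>0$. For large $k$, it exceeds $d^A$. Lemma 5.4 applies. ∎

**Lemma 5.4.** *With the parameters of Section 4, let $k=2h\le M\le s^{h/2}$ and $T\ge d^7$. Suppose $d$, $M$, $T$ and the learner's running time are feasible. For large $n$, conclusion (a) of Theorem 5.1 holds. If $T\ge M^6d^{14}$, conclusion (b) also holds.*

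### 5.2 Proof of Lemma 5.4(a)

Draw $v_1,\dots,v_M$ independently and uniformly from $\{\pm1\}^s$, and run Algorithm 1. Define

$$\Delta=\frac19\sqrt{\frac sT},\qquad e_m=X_m\vartheta_m-v_m,\qquad\varepsilon=\sum_m\|e_m\|_\infty .$$

By Theorem 4.1 and $h\ge3$,

$$\mathbb E\,\varepsilon\le M(2/s)^h\le(2/\sqrt s)^h\le8s^{-3/2}. \tag{5}$$

**The instance.** We work in $\mathbb R^{hD}\oplus\mathbb R^{hD}\oplus\mathbb R^s$, padded with zero coordinates to dimension $d$. Let $\bar\Psi$ be $\Psi$ with normalized columns, and let $Y_m=(I-X_mX_m^\top/d^2)^{1/2}$. For odd $m$, set

$$U_m=[\,X_m/d,\ 0,\ Y_m\,],\qquad\theta_m=\big(\Delta d\,\vartheta_m,\ c_m\bar\Psi(j_m),\ 0\big).$$

For even $m$, exchange the first two blocks in both expressions. Here $j_m\in[h]$ is congruent to $\lceil m/2\rceil$ modulo $h$, and $c_m\ge0$ is chosen so that $\|\theta_m\|=1$. Since $\|\Delta d\,\vartheta_m\|\le\Delta d^3\le\sqrt{s/d}$, we have $c_m=1-o(1)$.

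The rows of $U_m$ are orthonormal. All parameters lie in the span of the $k$ orthonormal columns of $B=\mathrm{diag}(\bar\Psi,\bar\Psi)$, padded with zero rows.

The component $c_m\bar\Psi(j_m)$ is orthogonal to $\mathcal A_m$ and serves only to ensure unit norm and diversity. These components cycle through the columns of $B$, so their matrix has $k$-th singular value at least $(1-o(1))\sqrt{M/(2k)}$. The rest of $\Theta$ has norm at most $\sqrt{Ms/d}=o(\sqrt{M/k})$. Hence $\sigma_k(\Theta)\ge\frac12\sqrt{M/k}$.

Identify the action $U_m^\top z$ with $z$. Its mean reward is $\Delta\langle z,v_m+e_m\rangle$. This differs from the *ideal mean* $\Delta\langle z,v_m\rangle$ by at most $\Delta\sqrt s\,\|e_m\|_\infty$. Define the score

$$Z=\frac1{2MT}\sum_{m,t}\Big(1-\frac{\langle z_{t,m},v_m\rangle}{\sqrt s}\Big)\in[0,1].$$

Comparing each pull with the action $v_m/\sqrt s$ gives

$$\mathfrak R\ge\tfrac29s\sqrt T\,(MZ-\varepsilon). \tag{6}$$

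**Three games.** We run the learner in the following environments. If it exceeds its time bound or proposes an invalid action, we substitute $z=0$.

1. The features come from Algorithm 1, and the rewards have their true means.
2. The features come from Algorithm 1, and the rewards have their ideal means.
3. The matrices $X_m$ are drawn independently from $\mathcal Q$, and the rewards have their ideal means.

Condition on the vectors $v_m$ and the output of Algorithm 1. By (1), the distance between Games 1 and 2 is at most $\frac12\Delta\sqrt{sT}\,\varepsilon=s\varepsilon/18$. By (5), $|\mathbb E_1Z-\mathbb E_2Z|=o(1)$.

Given the vectors $v_m$ and the matrices $X_m$, a distinguisher can build the action sets, simulate ideal rewards, and accept with probability $Z$. It does not need the parameters $\theta_m$. Theorem 4.1 therefore gives $|\mathbb E_2Z-\mathbb E_3Z|=o(1)$.

In Game 3, the features and all other tasks are independent of $v_m$. A single-task policy can simulate them internally. Lemma A.1 thus applies to each task and gives $\mathbb E_3Z\ge1/8$.

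Combining these facts with (5) and (6), we obtain

$$\mathbb E_1\mathfrak R\ge\big(\tfrac1{36}-o(1)\big)sM\sqrt T .$$

Every instance generated in Game 1 satisfies the stated conditions, so at least one has the claimed expected regret. ∎

### 5.3 Proof of Lemma 5.4(b)

We place the $M$ action sets around a circle and make each task prefer its own. Keep $v_m,X_m,Y_m,\vartheta_m$ and $\Delta$ as above, and let $g_m=(\cos\frac{2\pi m}M,\sin\frac{2\pi m}M)$. The common action set consists of the vectors

$$a(m',z)=\tfrac1{\sqrt2}\big(g_{m'},\ X_{m'}^\top z/d,\ Y_{m'}z,\ 0\big),\qquad m'\in[M],\ \|z\|\le1 .$$

Set $\theta_m=(g_m/\sqrt2,\ \sqrt2\,\Delta d\,\vartheta_m,\ 0,\ c_m)$, with the scalar $c_m$ chosen to give unit norm. The rank is at most $h+3\le k$, and

$$\langle a(m',z),\theta_m\rangle=\tfrac12\langle g_m,g_{m'}\rangle+\Delta\langle z,X_{m'}\vartheta_m\rangle .$$

The second term has magnitude at most $\Delta d^3\le M^{-2}$.

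Call a pull in task $m$ *foreign* if $m'\ne m$. By comparison with $a(m,0)$, a foreign pull has regret at least

$$\sin^2(\pi/M)-M^{-2}\ge3M^{-2}\ge\Delta\sqrt s .$$

Define $Z$ as before, counting each foreign pull as $z=0$. If the number of foreign pulls reaches $Q=\lceil M^3s\sqrt T\rceil$, stop the game and set $Z=1$. Inequality (6) still holds, because a stopped run has already incurred regret at least $3Q/M^2$.

In Games 2 and 3, use the ideal mean $\frac12+\Delta\langle z,v_m\rangle$ when $m'=m$, and $\frac12\langle g_m,g_{m'}\rangle$ otherwise. The foreign pulls add at most

$$Q\Delta^2d^6\le M^3s^2d^6/\sqrt T\le s^2/d=o(1)$$

to the quantity $K$ in (1). Games 1 and 2 therefore remain at distance $o(1)$. The comparison of Games 2 and 3 is unchanged.

In Game 3, a foreign pull carries no information, just like $z=0$, and stopping can only increase the score. Hence $\mathbb E_3Z\ge1/8$, and we conclude as before. ∎

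## 6 Main Results for Multi-Task Regression

The hardness does not depend on exploration. Consider regression in which task $m$ has the rows of $U_m$ as covariates, each observed $T/s$ times with unit Gaussian noise. The learner may output arbitrary predictions $\hat y_m\in\mathbb R^s$. Its risk is

$$\frac1{Ms}\sum_m\mathbb E\|\hat y_m-U_m\theta_m\|^2 .$$

Averaging the repeated observations separately in each task gives risk $s/T$.

**Theorem 6.1.** *Take the assumptions and the sequence of Theorem 5.1, with $M=d^A$ and $T=sd^{A'}$. For every polynomial-time learner and all large $d$ in the sequence, there is a rank-$k$ instance with unit-norm parameters on which its risk is at least $s/(100T)$. An inefficient estimator has risk $\widetilde O(k/T)$ on every such instance.*

*Proof.* Use the instance and games of Section 5.2. Let $\hat v_m$ be $\hat y_m/\Delta$ clipped to $[-1,1]^s$, and use the score

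$$Z=\frac1{4Ms}\sum_m\|\hat v_m-v_m\|^2\in[0,1].$$

As before, $|\mathbb E_1Z-\mathbb E_3Z|=o(1)$.

In Game 3, flipping one coordinate of $v_m$ changes the law of the data by at most $1/9$, by (1). Since $(x-1)^2+(x+1)^2\ge2$, every coordinate has expected squared error at least $8/9$. Thus $\mathbb E_3[4Z]\ge8/9$.

In Game 1, every coordinate satisfies

$$\big(\hat y_m(i)/\Delta-v_m(i)-e_m(i)\big)^2\ge\big(\hat v_m(i)-v_m(i)\big)^2-4|e_m(i)| .$$

By (5), the average risk is at least $(8/9-o(1))\Delta^2\ge s/(100T)$.

For the upper bound, write $\theta_m=Bw_m$ with $B$ orthonormal. Discretize $B$ and every $w_m$ to accuracy $1/(MT)$. This gives a set $\mathcal F\subset\mathbb R^{MT}$ of mean vectors with $\log|\mathcal F|\le k(d+M)\log(3MT)$. Some $g\in\mathcal F$ is within $O(1)$ of the true mean vector $f$.

Least squares over $\mathcal F$ satisfies $\|\hat f-f\|^2\le\|g-f\|^2+2G\|\hat f-g\|$, where $G$ is the largest absolute value of at most $|\mathcal F|$ standard Gaussians. Hence $\mathbb E\|\hat f-f\|^2=O(1+\log|\mathcal F|)$. Divide by $MT$ and use $M\ge d$. ∎

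## 7 Conclusion

Under either hardness assumption, low rank alone does not make transfer possible in polynomial time, however large a polynomial number of tasks is available. Efficient algorithms need a further condition on the actions or covariates, such as the round action set used by Yang et al. (2022).

Our bounds are tight, up to logarithms, in the dimension $s$ of the individual tasks. However, $s$ is much smaller than the ambient dimension $d$. The results therefore do not exclude an efficient algorithm with the weaker regret $\widetilde O(M\sqrt{dkT}+d\sqrt{kMT})$ of Hu et al. (2021). It would be interesting to know whether the hardness persists for $s=d^{1-o(1)}$.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC, 2017.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
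- A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. JACM, 2003.
- J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC, 2021.
- R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.
- L. Cella, K. Lounici, G. Pacreau, M. Pontil. Multi-task representation learning with stochastic linear bandits. AISTATS, 2023.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.
- I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS, 2022.
- S. Ding, F. Du, C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.
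- S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR, 2021.
- T. Duong, Z. Wang, C. Zhang. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. NeurIPS, 2024.
- T. Duong, Z. Wang, C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
- M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. COLT, 2014.
- J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. ICML, 2021.
- M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. JACM, 1994.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- J. Lin, S. Moothedath, N. Vaswani. Fast and sample efficient multi-task representation learning in stochastic contextual bandits. ICML, 2024.
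- Y. Qin, T. Menara, S. Oymak, S. Ching, F. Pasqualetti. Non-stationary representation learning in sequential linear bandits. IEEE Open Journal of Control Systems, 2022.
- S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT, 2023.
- N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. ICML, 2021.
- J. Yang, W. Hu, J. Lee, S. Du. Impact of representation learning in linear bandits. ICLR, 2021.
- J. Yang, Q. Lei, J. Lee, S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.
- Y. Yu, J. Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. CRYPTO, 2016.
- Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. COLT, 2014.

## A Technical Lemmas and Omitted Proofs

The following is an average-case form of Theorem 24.2 of Lattimore and Szepesvári (2020). We include their argument with our constants.

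**Lemma A.1.** *Let $T\ge s$, let $\Delta=\frac19\sqrt{s/T}$, and let $v$ be uniform on $\{\pm1\}^s$. Suppose a policy plays $z_t$ in the unit ball and observes $\Delta\langle z_t,v\rangle+\mathcal N(0,1)$. Then*

$$\mathbb E\sum_{t\le T}\big(1-\langle z_t,v\rangle/\sqrt s\big)\ge T/4 .$$

*Proof.* Each summand is at least $\frac12\|z_t-v/\sqrt s\|^2$. Fix $i\in[s]$. Let $\tau$ be the first time that $\sum_{t\le\tau}z_t(i)^2\ge T/s$, or $T$ if this never happens. Define

$$V_\pm=\sum_{t\le\tau}\big(z_t(i)\mp1/\sqrt s\big)^2 .$$

Then $\sum_{t\le\tau}z_t(i)^2\le2T/s$ and $2T/s\le V_++V_-\le6T/s$.

Fix the other coordinates of $v$. By (1), the transcripts up to time $\tau$ under $v(i)=\pm1$ are at distance at most $\frac12\sqrt{8\Delta^2T/s}\le1/6$. Therefore

$$\mathbb E_+V_++\mathbb E_-V_-\ge\mathbb E_+(V_++V_-)-\tfrac16\cdot6T/s\ge T/s .$$

Averaging over $v$ and summing over $i$ gives $\mathbb E\sum_t\|z_t-v/\sqrt s\|^2\ge T/2$. ∎

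**Proof of Theorem 5.3.** We use three standard results.

- Every compact $S\subset\mathbb R^d$ contains a *spanner*: a basis of its span in which every element of $S$ has coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). We repeat elements to make the list have length $d$, so that all tasks follow the same schedule.
- On a fixed compact action set in $\mathbb R^k$ with linear mean rewards in $[-2,2]$, OFUL has expected regret $\widetilde O(k\sqrt T)$ (Abbasi-Yadkori et al., 2011). We run it in spanner coordinates, where the actions and the parameter have norm $O(\sqrt k)$.
- For losses in a bounded interval, exponential weights over a finite set $\mathcal B$ has expected regret $O(\sqrt{M\log|\mathcal B|})$ in $M$ rounds (Cesa-Bianchi and Lugosi, 2006).

Let $\mathcal B$ be a $1/(MT)$-net, in spectral norm, of the $d\times k$ matrices with orthonormal columns. We may take $\log|\mathcal B|\le dk\log(3MT)$. Set

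$$\ell=\log(2dT^2),\qquad J=\max\Big\{0,\Big\lfloor\log_2\frac{\sqrt T}{d^3\ell}\Big\rfloor\Big\},\qquad\gamma=\frac{8d^3\ell}{\sqrt T},\qquad N'=\lfloor T/d^4\rfloor .$$

Each task runs the three stages below. The first two take fewer than $T$ rounds in total and use no information from other tasks.

**Stage 1: Remove very bad actions.** Start with $S=\mathcal A_m$. In phase $i=1,\dots,J$, play each element of a spanner of $S$ exactly $\lceil2d^24^i\ell\rceil$ times. Extend the empirical means linearly from the basis. Discard every action whose estimated gap exceeds $2\cdot2^{-i}$.

With probability at least $1-1/T$, every empirical mean in every phase $i$ is accurate to $2^{-i}/d$. The complementary event contributes at most $2$ to the expected regret of the task.

On the accurate event, an optimal action always survives, and the gaps after phase $i$ are at most $4\cdot2^{-i}$. Phase $i$ costs $O(d^3\ell2^i)$ regret, so the stage costs $O(\sqrt T)$. The final set $S_m$ has gaps at most $\gamma$.

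**Stage 2: Score the representations.** Let the rows of $A_m\in\mathbb R^{d\times d}$ be a spanner of $S_m$. Play each row $N'$ times, at a cost of at most $dN'\gamma\le8\ell\sqrt T$. After rescaling, we observe $y_m\sim\mathcal N(\sqrt{N'}A_m\theta_m,I_d)$.

For $B\in\mathcal B$, let $P$ project onto the orthogonal complement of the range of $A_mB$. Define

$$\hat f_m(B)=1-(1+2/d)^{\mathrm{rank}(P)/2}\,e^{-\|Py_m\|^2/d}\in[1-e,1].$$

Put $q_m(B)=N'\|PA_m\theta_m\|^2$. The moment generating function of a noncentral chi-square variable shows that, given Stage 1, this loss has mean

$$f_m(B)=1-e^{-q_m(B)/(d+2)} .$$

Draw $B_m$ by exponential weights on $\hat f_1,\dots,\hat f_{m-1}$. These losses are available in both settings. They do not depend on the draws of exponential weights, and $B_m$ is independent of the data from the first two stages of task $m$.

The net point closest to the true representation has $q_m\le N'd/(MT)^2\le1/M$ for every $m$. Hence

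$$\sum_m\mathbb Ef_m(B_m)\le\widetilde O(\sqrt{Mdk}). \tag{7}$$

**Stage 3: Use the selected representation.** Run OFUL on $S_m$ with features $B_m^\top a$ for the remaining rounds.

Let $w$ minimize $\|A_m(\theta_m-B_mw)\|$. By the spanner property, every $a\in S_m$ satisfies

$$|\langle a,\theta_m-B_mw\rangle|\le\zeta:=\sqrt{d\,q_m(B_m)/N'} .$$

Suppose first that $\zeta\sqrt T\le1$. In the environment with means $\langle a,B_mw\rangle$, the expected sum of the true gaps is at most $\widetilde O(k\sqrt T)+2T\zeta$. This sum never exceeds $T\gamma$. By (1), returning to the true environment adds at most $T\gamma\cdot\zeta\sqrt T/2$.

If $\zeta\sqrt T>1$, use the bound $T\gamma$ directly. Since $\gamma\sqrt T\ge4$, in both cases the stage costs at most

$$\widetilde O(k\sqrt T)+T\gamma\min\{1,\zeta\sqrt T\}.$$

Finally, $\min\{1,\zeta^2T\}\le\min\{1,2d^5q_m(B_m)\}\le8d^6f_m(B_m)$. Summing over tasks and applying Cauchy–Schwarz with (7) gives

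$$\mathbb E\,\mathfrak R\le\widetilde O\Big(kM\sqrt T+d^6\sqrt T\sum_m\mathbb E\sqrt{f_m(B_m)}\Big)\le\widetilde O\big(kM\sqrt T+d^7M^{3/4}\sqrt T\big).\qquad∎$$
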